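# Contextual Bandits against Exaggerated Rewards: A Phase Transition at Dimension Six

Claude

*Autonomous unpublished manuscript*

## Abstract

Corruption-robust bandit algorithms charge the adversary for every change it makes, so their guarantees are void once a constant fraction of rounds is attacked. Yet one attack in the experiments of Qi, Ban, Banerjee and He, which *exaggerates* up to half of all ratings, need not change which arms look better. We ask what unlimited exaggeration costs. For $K$ adaptively chosen arms in a fixed dimension $d$, we determine the minimax regret up to logarithmic factors. For $d\le 6$ it is $\sqrt T$, as without corruption. For $d\ge7$ it is
$$\min\Big\{K^{\frac{d-6}{4d-8}}\sqrt T,\ T^{\frac{2d-4}{3d-2}}\Big\}.$$
For any kernel with information gain $\Gamma$, including the Neural Tangent Kernel (NTK), we obtain regret $\mathcal O(K^{1/4}\Gamma^{3/4}\sqrt T)$ without an arm separateness assumption. The exponent $1/4$ cannot be improved.

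## 1 Introduction

In contextual bandits with adversarial corruptions, the learner observes altered rewards but is judged on the original ones. The usual measure of an attack is the corruption level $C$, the sum of all alterations. Linear bandits admit regret $\widetilde{\mathcal O}(d\sqrt T+dC)$ [3], and Qi et al. [1] give a bound of similar form for neural bandits.

The MovieLens experiment of [1] lies outside this theory. Each pulled arm is attacked with probability $0.2$ or $0.5$. An attacked reward becomes $1$ if it was at least $1/2$, and $0$ otherwise. Thus $C$ grows linearly in $T$, and the bounds above say nothing. The attack nevertheless seems harmless, since it tends to move good and bad arms apart.

**If the adversary can only exaggerate, but may do so without limit, what is the optimal regret?** Our contributions are as follows.

- **Problem Settings and Proposed Algorithm:** We formalize exaggeration as any corruption that preserves the order of the expected rewards and a fixed fraction of their gaps. It may be discontinuous and may change in every round. We propose an algorithm, OrderCB, for this setting.
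- **Theoretical Analysis:** We bound its regret for general kernels and adaptive contexts, allowing duplicate and nearly duplicate arms. In fixed dimension, we sharpen the bound using the approximation of convex bodies by polytopes.
- **Lower Bounds:** We match the fixed-dimensional bound for all $K\ge3$ and all large $T$. Exaggeration is free, up to logarithms, exactly when $d\le6$. For $d\ge7$, the attack of [1] itself forces the worst-case exponent.

## 2 Related Works

**Contextual Bandits with Adversarial Corruptions.** The budgeted model originates in [2]. Nearly optimal dependence on the budget is known for several linear settings [3, 4, 5], and [1] treats neural models. None of these bounds is sublinear when $C=\Theta(T)$. Semiparametric bandits [6] tolerate unlimited corruption that shifts all arms equally, which is a special case of our model.

**Monotone Distortions.** That a seemingly helpful adversary can make a problem harder is a theme of semi-random models [7, 8, 9]. Diakonikolas et al. [10] study contextual bandits whose expected rewards agree with a linear ranking. Their efficient algorithm is compared with uniformly random play, rather than with the optimal arms. Single-index bandits [11, 12, 13] have unknown links that stay fixed over time. For a smooth increasing link and i.i.d. arms with a known density, Kang et al. [11] obtain $\sqrt T$ regret, and they leave adversarial arms open.

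**Techniques.** We use inverse gap weighting [14, 15] within the estimation-to-decisions approach [16]. Our estimator is a squared-loss version of the prediction market of Appel and Kosoy [17] for convex-set-valued models. Lemma A.3 is a noise-tolerant relative of the inference-dimension bound of Kane et al. [18], proved with the elliptical potential [19]. Polytope approximation is due to Dudley [20] and to Bronshtein and Ivanov [21]. The lower bounds use the averaging argument of [22].

## 3 Problem Definition

Let $\phi$ be a known map from the arm space $\mathcal X$ into the unit ball of a Hilbert space. The unknown reward function is
$$h(x)=b_0+\langle\theta^*,\phi(x)\rangle\in[0,1],\qquad \|\theta^*\|\le S,$$
where $S\ge1$ is known. Taking $\phi$ to be the feature map of the normalized NTK gives the usual kernel model of neural bandits.

In round $t\in[T]$, the adversary presents arms $x_{1,t},\dots,x_{K,t}$. The learner chooses $i_t$ and receives
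$$r_t=h(x_{i_t,t})+\epsilon_t+c_t\in[0,1],$$
where $\epsilon_t$ is zero-mean noise and $c_t$ is the corruption. The adversary knows $h$ and the past, and it may choose $c_t$ after seeing $i_t$ and $\epsilon_t$. Let $\mu_t(i)$ be the conditional mean of $r_t$ under its strategy if arm $i$ is pulled.

**Learning Objective.** As in [1], regret is measured in corruption-free rewards:
$$R(T)=\mathbb E\sum_{t=1}^T\Big[\max_i h(x_{i,t})-h(x_{i_t,t})\Big].$$

**Exaggeration.** We place no bound on $\sum_t|c_t|$. We require only that, for some unknown $\kappa\in(0,1]$ and all $t,i,j$,
$$h(x_{i,t})>h(x_{j,t})\quad\Longrightarrow\quad \mu_t(i)-\mu_t(j)\ge\kappa\,\big(h(x_{i,t})-h(x_{j,t})\big).\tag{1}$$

The attack of [1], applied with probability $q$, gives
$$\mu_t(i)=(1-q)h(x_{i,t})+q\,\mathbb P(\text{clean reward of arm } i\ge1/2).$$
It satisfies (1) with $\kappa=1-q$ whenever better arms are at least as likely to reach $1/2$. This holds, for example, when the noise has the same distribution for all arms.

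## 4 Proposed Algorithm: Order-Consistent Contextual Bandit (OrderCB)

Table 1: Comparison of $T$-round regret bounds, for constant $\kappa$.

| Algorithm | Distortion of rewards | Regret bound |
|---|---|---|
| CW-OFUL [3] | Budget $C$ | $\widetilde{\mathcal O}(d\sqrt T+dC)$ |
| R-NeuralUCB [1] | Budget $C$ | $\widetilde{\mathcal O}(\widetilde d\sqrt T+C\beta^{-1}\widetilde d)$ |
| ESTOR [11] | Fixed smooth link, i.i.d. arms | $\widetilde{\mathcal O}(dK^{3/2}\sqrt T)$ |
| OrderCB, any kernel | Unlimited exaggeration | $\mathcal O(K^{1/4}\Gamma^{3/4}\sqrt T)$ |
| OrderCB, $d\le6$ | Unlimited exaggeration | $\widetilde{\mathcal O}(\sqrt T)$, optimal |
| OrderCB, fixed $d\ge7$ | Unlimited exaggeration | $\widetilde{\mathcal O}\big(\min\{K^{\frac{d-6}{4d-8}}\sqrt T,T^{\frac{2d-4}{3d-2}}\}\big)$, optimal |

Here $\widetilde d$ and $\beta$ are the effective dimension and gradient deviation term of [1].

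The function $\kappa h$ is itself an admissible reward function, and it satisfies (1) with constant $1$. We therefore describe and analyze the algorithm for $\kappa=1$. The general case multiplies the regret by $1/\kappa$ and needs no change to the algorithm.

**Hypotheses.** Let $\Theta$ be a finite subset of the ball of radius $S$ such that every admissible $\theta^*$ has some $\theta\in\Theta$ with $\sup_x|\langle\theta-\theta^*,\phi(x)\rangle|\le\varepsilon$. Discard members that approximate no admissible $\theta^*$.

In a given round, write $f_\theta(i)=\langle\theta,\phi(x_{i,t})\rangle$. The mean vectors compatible with $\theta$ are
$$\mathcal M_\theta=\big\{\mu\in[0,1]^K:\ \mu(i)-\mu(j)\ge f_\theta(i)-f_\theta(j)-2\varepsilon\ \text{ whenever the right side is positive}\big\}.$$
This set is compact and convex. It is nonempty because it contains the values of any reward function that $\theta$ approximates.

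**Arm Selection.** For a distribution $p$ on $[K]$ and a forecast $\hat\mu\in[0,1]^K$, define
$$D_\theta(p,\hat\mu)=\min_{\mu\in\mathcal M_\theta}\sum_ip(i)\big(\mu(i)-\hat\mu(i)\big)^2.\tag{2}$$
Given parameters $\tau,\gamma>0$, call $p$ *safe for $\hat\mu$* if
$$\max_if_\theta(i)-\sum_ip(i)f_\theta(i)\le3\tau+\gamma D_\theta(p,\hat\mu)\qquad\text{for every }\theta\in\Theta.\tag{3}$$
In words, any hypothesis under which $p$ has large regret must visibly contradict the forecast.

---

**Algorithm 1** OrderCB

1. **Input:** $\Theta,\varepsilon,\tau,\gamma$. Let $w_1$ be uniform on $\Theta$.
2. **For** each round $t\in[T]$:
   - Observe the arms. Find $(p_t,\hat\mu_t)$ such that $p_t$ is safe for $\hat\mu_t$, and $\hat\mu_t$ minimizes $\sum_\theta w_t(\theta)D_\theta(p_t,\cdot)$ over $[0,1]^K$.
   - For each $\theta$, let $\mu_\theta$ attain the minimum in (2) at $(p_t,\hat\mu_t)$.
   - Draw $i_t\sim p_t$, receive $r_t$, and set
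   $$w_{t+1}(\theta)=w_t(\theta)\Big[1+\tfrac12\big(\mu_\theta(i_t)-\hat\mu_t(i_t)\big)\big(r_t-\hat\mu_t(i_t)\big)\Big].$$

---

The main difficulty is to show that safe distributions exist for small $\tau$ and $\gamma$. We construct them from two tests. The first checks the forecast order along a short subsequence of arms. The second looks for an arm that beats the forecast leader.

## 5 Theoretical Analysis

**Definition 5.1** (Information gain). Let $\Gamma_M=\max\{1,\sup\log\det(\mathbf I+\mathbf H)\}$, where $\mathbf H$ ranges over the Gram matrices of $M$ arms, with duplicates allowed.

Up to logarithms, this is the worst-case version of the effective dimension in [1]. For features in $\mathbb R^d$ and $M\ge2$, we have $\Gamma_M\le d\log(1+M)$.

### 5.1 Regret Analysis for OrderCB

**Theorem 5.2.** *Let $\Gamma=\Gamma_{\lceil S^2T\rceil}$ and $n=\min\{K,6\Gamma\}$. With suitable parameters, OrderCB satisfies, against every adversary obeying (1),*
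$$R(T)\le\frac c\kappa\min\Big\{(nK)^{1/4}\sqrt{\Gamma T},\ (n\Gamma)^{1/3}T^{2/3}\Big\},$$
*where $c$ is an absolute constant.*

**Remark 5.3** (NTK). For the ReLU NTK on the unit sphere of $\mathbb R^d$, we have $\Gamma_T=\widetilde{\mathcal O}(T^{1-1/d})$ [23, Theorem 3.1]. For constant $S$ and $\kappa$, Theorem 5.2 gives $\widetilde{\mathcal O}(\sqrt K\,T^{1-1/(2d)})$. For bounded $K$, this is the rate proved in [23] without corruption. No minimum eigenvalue of a Gram matrix enters the bound.

Our main result is sharp in both $K$ and $T$. Let $R^*(d,K,T)$ be the minimax regret when $\mathcal X$ is the unit ball of $\mathbb R^d$, $\phi(x)=x$ and $S=1$.

**Theorem 5.4.** *Fix $d\ge2$ and $\kappa\in(0,1]$. For all $K\ge3$ and all sufficiently large $T$,*
$$R^*(d,K,T)=\begin{cases}\widetilde\Theta(\sqrt T),&d\le6,\\[4pt] \widetilde\Theta\Big(\min\big\{K^{\frac{d-6}{4d-8}}\sqrt T,\ T^{\frac{2d-4}{3d-2}}\big\}\Big),&d\ge7.\end{cases}$$
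*The notation hides constants depending on $d,\kappa$ and powers of $\log T$, but nothing depending on $K$. OrderCB attains the upper bound.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

**Remark 5.5** (Intuition for the threshold). Suppose $m$ arms on a $k$-dimensional sphere, with $k=d-2$, all appear worse than a default arm by $q$. The gap may be real. It may also exaggerate differences of size $B\ll q$, among which one arm beats the default by $\Delta\approx Bm^{-2/k}$.

If the gap is real, a probe costs $q$ and yields information about $B^2+q^2/m$. At $q=B\sqrt m$, ruling out exaggeration therefore costs $m^{1/2-2/k}/\Delta$. This grows with $m$ exactly when $k>4$.

### 5.2 Further Lower Bounds

**Theorem 5.6** (The exponent $1/4$). *There is an absolute constant $c_0$ such that, for $K\ge3$, $d\ge c_0\log K$ and $T\ge d^2K^{3/2}$,*
$$R^*(d,K,T)=\Omega\big(K^{1/4}\sqrt{dT/\log K}\big).$$

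**Proposition 5.7** (The attack of [1]). *Fix $d\ge7$ and let $K\ge T^{(2d-4)/(3d-2)}$. On a fixed arm set, every learner has regret $\Omega(T^{(2d-4)/(3d-2)})$ in one of two cases: on an uncorrupted instance, or on an instance obeying (1) that is corrupted by exactly the attack of [1] with probability $1/2$.*

One might weaken (1) and let the adversary raise the optimal arm and lower the others freely. For two arms this implies (1). With three arms, near-duplicates make learning impossible.

**Proposition 5.8.** *Against this adversary, for each $T\ge2$ there is a feature map with $\Gamma_T=\mathcal O(\log T)$ on which every learner has worst-case regret at least $T/12$, with $K=3$ and $S=1$.*

## 6 Conclusion and Future Direction

Unlimited exaggeration leaves linear and NTK contextual bandits learnable, but from dimension seven on it changes the minimax exponent. Two questions remain open. First, when $d$ grows, Theorems 5.2 and 5.6 differ by a factor $\min\{K,d\}^{1/4}$, apart from logarithms. Second, our results are statistical. OrderCB enumerates a net and solves a fixed-point problem in feature space, and we make no claim about efficient algorithms or networks trained by gradient descent.

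# A Regret Analysis for OrderCB

**Outline.** Subsection A.1 reduces the regret bound to the existence of safe distributions. Subsections A.2 and A.3 construct them. Subsections A.4 and A.5 prove the two upper bounds.

Fix an integer $M$ with $\Gamma:=\Gamma_M\le M/7$, and put
$$n=\min\{K,6\Gamma\},\qquad\varepsilon=4S\sqrt{\Gamma/M},\qquad\lambda=56\Gamma/M,$$
$$\xi=\sqrt\lambda S+4\sqrt n\,\varepsilon\le24S\sqrt{n\Gamma/M}.$$
Throughout, $2\xi\le\tau\le1$. In particular, $8\varepsilon\le\tau$.

## A.1 From safe distributions to cumulative regret

**Lemma A.1.** *The set $\Theta$ can be chosen with $\log|\Theta|\le3\Gamma$.*

**Proof.** Start with $A_0=\mathbf I$. For $s\le M$, choose an arm whose value of $\|\phi(x)\|^2_{A_{s-1}^{-1}}$ is at least half the supremum, and add $\phi(x)\phi(x)^\top$ to obtain $A_s$. Write $A=A_M$. Since $z\le2\log(1+z)$ on $[0,1]$, the chosen values sum to at most $2\log\det A\le2\Gamma$. Hence $\sup_x\|\phi(x)\|^2_{A^{-1}}\le4\Gamma/M$.

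Let $U$ be spanned by the eigenvectors of $A$ with eigenvalue at least $2$. Then $\dim U\le\Gamma/\log2$. In the radius-$S$ ball of $U$, take a maximal set that is $S$-separated in $\|\cdot\|_A$. Because $A\succeq\mathbf I$, comparing volumes bounds its size by $3^{\dim U}\sqrt{\det A}\le e^{3\Gamma}$.

The component of $\theta^*$ orthogonal to $U$ has $A$-norm at most $\sqrt2S$. Thus some chosen point is within $A$-distance $\sqrt3S$ of $\theta^*$. Cauchy–Schwarz gives accuracy $\varepsilon$. $\square$

**Lemma A.2.** *Suppose that every forecast on every arm set has a safe distribution. Then Algorithm 1 is well defined, and $R(T)\le4\tau T+12\gamma\Gamma$.*

**Proof.** The function $D_\theta$ is jointly continuous, concave in $p$ and convex in $\hat\mu$. Map $(p,\hat\mu)$ to the product of the set of distributions safe for $\hat\mu$ and the set of minimizers of $\sum_\theta w_t(\theta)D_\theta(p,\cdot)$. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem supplies $(p_t,\hat\mu_t)$, and we fix a measurable selection.

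Write $\langle a,a'\rangle_p=\sum_ip_t(i)a(i)a'(i)$ and $\bar\mu=\sum_\theta w_t(\theta)\mu_\theta$. Then
$$\sum_\theta w_t(\theta)D_\theta(p_t,\bar\mu)\le\sum_\theta w_t(\theta)\|\mu_\theta-\bar\mu\|_p^2=\sum_\theta w_t(\theta)D_\theta(p_t,\hat\mu_t)-\|\bar\mu-\hat\mu_t\|_p^2.$$
Minimality forces $\bar\mu=\hat\mu_t$ on the support of $p_t$, so the update preserves total weight. Each update factor is at least $1/2$. Therefore $w_{t+1}$ is a probability vector.

Now let $\theta\in\Theta$ approximate $\theta^*$, and put $\delta=\mu_\theta-\hat\mu_t$. By (1), $\mu_t\in\mathcal M_\theta$. The first-order condition for (2) gives $\langle\delta,\mu_t-\hat\mu_t\rangle_p\ge\|\delta\|_p^2$. Using $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
$$\mathbb E_t\log\frac{w_{t+1}(\theta)}{w_t(\theta)}\ge\tfrac12\|\delta\|_p^2-\tfrac14\|\delta\|_p^2=\tfrac14D_\theta(p_t,\hat\mu_t).$$
Consequently $\mathbb E\sum_tD_\theta(p_t,\hat\mu_t)\le4\log|\Theta|\le12\Gamma$. Sum (3) over $t$, adding $2\varepsilon\le\tau$ per round to pass from $f_\theta$ to $h$. $\square$

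## A.2 Testing the order on a short subsequence

Fix an arm set and a forecast, and relabel the arms so that $\hat\mu(1)\ge\dots\ge\hat\mu(K)$. Put
$$v_i=\phi(x_i)-\phi(x_1),\qquad G_i=\hat\mu(1)-\hat\mu(i).$$
For $\theta\in\Theta$ and $\mu\in\mathcal M_\theta$, put $u_i=\langle\theta,v_i\rangle$ and $e_i=|\mu(i)-\hat\mu(i)|$. The definition of $\mathcal M_\theta$ implies
$$u_j-u_i\le e_i+e_j+2\varepsilon\qquad(i<j),\tag{A.1}$$
$$-u_i\le G_i+e_1+e_i+2\varepsilon,\tag{A.2}$$
$$u_i>2\varepsilon\ \Longrightarrow\ G_i\le e_1+e_i.\tag{A.3}$$

We define a *skeleton* $s_1<s_2<\cdots$ that does not depend on $\theta$ or $\mu$. Start with $s_1=1$ and $V_1=\lambda\mathbf I$. Let $s_{b+1}$ be the first $j>s_b$ with $\|v_j-v_{s_b}\|_{V_b^{-1}}>1/2$, stopping if there is none. Set
$$z_b=v_{s_{b+1}}-v_{s_b},\qquad V_{b+1}=V_b+z_bz_b^\top.$$
*Block $b$* consists of $s_b$ and the arms after it that precede the next skeleton arm.

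**Lemma A.3.** *The skeleton has at most $n$ arms. Every arm $j$ in block $b$ satisfies*
$$u_j+\tfrac12\|\theta\|_{V_b}\le B_b:=4\Big(\sum_{l\le b}e_{s_l}^2\Big)^{1/2}+\xi.$$

**Proof.** Suppose the skeleton has at least $n_0=\lceil6\Gamma\rceil\le7\Gamma$ arms. Note that $\lfloor M/n_0\rfloor\ge4/\lambda$. Each step multiplies $\det(V_b/\lambda)$ by more than $5/4$, so
$$(5/4)^{n_0-1}\le\det(V_{n_0}/\lambda)\le\det\Big(\mathbf I+\frac4\lambda\sum_{l\le n_0}\phi(x_{s_l})\phi(x_{s_l})^\top\Big)\le e^\Gamma.$$
The last step repeats each of these arms $\lfloor M/n_0\rfloor$ times in Definition 5.1. This contradicts $n_0-1\ge5\Gamma$.

For the inequality, let $\eta_l=e_{s_l}+\varepsilon$ and $a_l=\min_{l'\le l}(u_{s_{l'}}+\eta_{l'})$ for $l\le b$. The sequence $a_l$ is nonincreasing, and (A.1) gives $|u_{s_l}-a_l|\le\eta_l$. The increments of a monotone sequence have Euclidean norm at most its total drop. Since $u_{s_1}=0$,
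$$\begin{aligned}\|\theta\|_{V_b}&\le\sqrt\lambda S+\Big(\sum_{l<b}(u_{s_{l+1}}-u_{s_l})^2\Big)^{1/2}\\&\le\sqrt\lambda S+(a_1-a_b)+2\|\eta\|_2\\&\le\sqrt\lambda S-u_{s_b}+4\|\eta\|_2\ \le\ B_b-u_{s_b}.\end{aligned}$$
By construction, $u_j\le u_{s_b}+\frac12\|\theta\|_{V_b}$. Adding the two inequalities proves the claim. $\square$

## A.3 Bounding the single-round regret

Let $\pi'$ be a distribution on $[K]$, specified later. Let $\pi$ be the equal mixture of $\pi'$, the uniform distribution on $[K]$, and the uniform distribution on the skeleton. With $g_i=\tau+G_i$, define
$$p(i)=\frac{\tau\pi(i)}{2g_i}\qquad(i\ge2),$$
and give arm $1$ the remaining mass. Then $p(1)\ge1/2$, and $p(i)\ge\tau\pi(i)/(2g_i)$ for every $i$.

Let $j$ maximize $u_j$, and write $D=\sum_ip(i)e_i^2$. By (A.2), the left side of (3) is at most
$$u_j+\tau/2+(\sqrt2+1)\sqrt D+2\varepsilon\le u_j+2\tau+2D/\tau.$$
Hence $p$ is safe if $\gamma\ge4/\tau$ and, for all $\theta\in\Theta$ and $\mu\in\mathcal M_\theta$,
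$$u_j>\tau\ \Longrightarrow\ u_j\le\gamma D/2.\tag{A.4}$$

Assume from now on that $u_j>\tau$. Let $b$ be the block of $j$, and write $B=B_b$. Lemma A.3 gives $B\ge u_j$.

The *level* of arm $i$ is $\lfloor\log_2(g_i/\tau)\rfloor$. A *witness* is an arm $i$ at the same level as $j$ with $u_i>2\varepsilon$. The arm $j$ is always a witness.

**Lemma A.4.** *For every witness $i$,*
$$D\ge\frac{\tau B^2}{768\,n}\qquad\text{and}\qquad D\ge\frac{\tau B}{768}\sqrt{\frac{\min\{\pi(i),1/n\}}n}.$$

**Proof.** Since $B>\tau\ge2\xi$, we have $\sum_{l\le b}e_{s_l}^2\ge B^2/64$. These skeleton arms come no later than $j$, so each has probability at least $\tau/(6ng_j)$. Thus
$$D\ge\frac{\tau B^2}{384\,n\,g_j}.\tag{A.5}$$
The first claim follows from $g_j\le2$.

If $j$ has level $0$, then $g_j<2\tau$. In that case (A.5) gives $D\ge\tau B/(768n)$, which implies the second claim.

Otherwise $i\ne1$, $G_i\ge g_i/2$ and $g_i\ge g_j/2$. By (A.3),
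$$D\ge\frac{\tau\pi(i)}{2g_i}(e_1^2+e_i^2)\ge\frac{\tau\pi(i)g_j}{32}.$$
Take the geometric mean of this bound and (A.5). The factor $g_j$ cancels. $\square$

## A.4 Proof of Theorem 5.2

Take $M=\lceil S^2T\rceil$, so that $\xi\le24\sqrt{n\Gamma/T}$, and let $\pi'$ be uniform. Lemma A.4 with $i=j$ gives
$$D\ge\frac{\tau u_j}{768\sqrt{3nK}}\qquad\text{and}\qquad D\ge\frac{\tau^2u_j}{768n}.$$
For a large absolute constant $c_1$, condition (A.4) therefore holds with either of the choices
$$\tau=48(nK)^{1/4}\sqrt{\Gamma/T},\qquad\gamma=c_1\sqrt{nK}/\tau,$$
$$\tau=48(n\Gamma/T)^{1/3},\qquad\gamma=c_1n/\tau^2.$$
If the chosen $\tau$ is at most $1$, then $2\xi\le\tau$ and $\Gamma\le M/7$, and Lemma A.2 gives $R(T)=\mathcal O(\tau T)$. If $\tau>1$, that bound is trivial. $\square$

## A.5 Proof of the upper bound in Theorem 5.4

Put $k=d-2$. We use the following theorem [21]. *For $\eta\in(0,1]$, every nonempty compact convex subset of the unit ball of $\mathbb R^\ell$ is within Hausdorff distance $\eta$ of a polytope with $\mathcal O_\ell(\eta^{-(\ell-1)/2})$ vertices.*

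Apply it to the convex hull of a finite set. Move the vertices into that hull and use Carathéodory's theorem. This gives a subset of size $\mathcal O_\ell(\eta^{-(\ell-1)/2})$ whose hull is within $2\eta$ of every point of the set.

A witness only needs the right sign, so we can rescale the arms and save one dimension.

**Lemma A.5.** *Let $Y$ be a finite subset of the unit ball of $\mathbb R^d$, and let $\rho\in(0,1]$. There is $W\subseteq Y$ with $|W|=\mathcal O_d(\rho^{-k/2})$ such that, for all $\|\vartheta\|\le1$,*
$$\max_{y\in Y}\langle\vartheta,y\rangle\ge\rho\quad\Longrightarrow\quad\max_{y\in W}\langle\vartheta,y\rangle\ge\frac{\rho^2}{2\sqrt d}.$$

**Proof.** Discard the points of norm below $\rho$. Map each remaining $y$ to $\bar y=y/\|y\|_\infty$, which lies on one of the $2d$ facets of $[-1,1]^d$. Each facet has dimension $d-1$. On each facet, select $\mathcal O_d(\rho^{-k/2})$ images whose hull is within $\rho/2$ of all images on that facet. Let $W$ contain one preimage of each.

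If $\langle\vartheta,y\rangle\ge\rho$, then $y$ was retained and $\langle\vartheta,\bar y\rangle\ge\rho$. So some $y'\in W$ has $\langle\vartheta,\bar y'\rangle\ge\rho/2$. Finally, $\|y'\|_\infty\ge\rho/\sqrt d$. $\square$

Take $M=T^4$. Then $\Gamma,n=\mathcal O(\log T)$ and $\varepsilon,\xi=\widetilde{\mathcal O}(T^{-2})$. We will choose $\tau\in[T^{-1/2},1]$, so the standing assumptions hold for large $T$. Below, $\gtrsim$ hides constants and powers of $\log T$ that depend only on $d$.

**Choosing $\pi'$.** For an arm $i$ in block $b'$, let $y_i=V_{b'}^{-1/2}v_i/n$. We have
$$v_i=(v_i-v_{s_{b'}})+\sum_{l<b'}z_l,$$
and each of these $b'$ terms has $V_{b'}^{-1}$-norm at most $1$. Hence $\|y_i\|\le1$.

For each block, each level, and each power of two $\rho\in[\tau/(20n^2),1]$, apply Lemma A.5 to the arms in that block and level. This yields $\mathcal O(\log^3T)$ sets. Let $\pi'$ choose one of the nonempty sets uniformly, and then one of its arms uniformly. If all are empty, let $\pi'$ be arbitrary. This construction does not depend on $\theta$ or $\mu$.

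**Finding a witness.** Let $\sigma=u_j/B\in(0,1]$ and $\vartheta=V_b^{1/2}\theta/(2B)$. By Lemma A.3, $\|\vartheta\|\le1$. For arms in block $b$, we have $\langle\vartheta,y_i\rangle=u_i/(2nB)$.

Choose the power of two $\rho\in(\sigma/(4n),\sigma/(2n)]$. Since $B\le4\sqrt n+1\le5n$, we have $\rho\ge\tau/(20n^2)$. Lemma A.5 supplies an arm $i$ at the level of $j$ with
$$u_i\ge\frac{nB\rho^2}{\sqrt d}\gtrsim\tau^3\ge T^{-3/2},\qquad\pi(i)\gtrsim\sigma^{k/2}.$$
For large $T$, the first bound exceeds $2\varepsilon$, so $i$ is a witness.

**Summing up.** Apply the second bound of Lemma A.4 to $i$ and to $j$, and apply the first bound with $u_j>\tau$. This gives
$$D\gtrsim\tau u_j\max\big\{\sigma^{k/4-1},\ \sigma^{-1}K^{-1/2},\ \tau\sigma^{-2}\big\}.\tag{A.6}$$

If $k\le4$, the first term is at least $1$. Then (A.4) holds with $\gamma=\widetilde{\mathcal O}(1/\tau)$. Taking $\tau=T^{-1/2}$ in Lemma A.2 gives $\widetilde{\mathcal O}(\sqrt T)$.

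If $k>4$, the first term increases with $\sigma$ and the other two decrease. The first meets the second at $\sigma=K^{-2/k}$ and the third at $\sigma=\tau^{4/(k+4)}$. The maximum in (A.6) is therefore at least both $K^{2/k-1/2}$ and $\tau^{(k-4)/(k+4)}$. Lemma A.2 yields
$$R(T)=\widetilde{\mathcal O}\Big(\tau T+\min\big\{K^{1/2-2/k}\tau^{-1},\ \tau^{-2k/(k+4)}\big\}\Big).$$
Choose $\tau=\min\{K^{1/4-1/k}T^{-1/2},\,T^{-(k+4)/(3k+4)}\}$. The regret is
$$\widetilde{\mathcal O}\big(\min\{K^{1/4-1/k}\sqrt T,\ T^{2k/(3k+4)}\}\big),$$
which is the stated bound. $\square$

# B Proofs of the Lower Bounds

The instances in B.1 and B.2 satisfy (1) with $\kappa\ge1/2$. Replacing $h$ by $h/2$ while keeping the observed rewards gives $\kappa=1$ and halves the regret. The bounds on $R^*$ thus hold for every $\kappa$.

For Bernoulli laws, we use $\mathrm{KL}(a\|a')\le10(a-a')^2$ when $a'\in[1/8,7/8]$.

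## B.1 The basic construction

Let $\omega_1,\dots,\omega_m\in\mathbb R^{d-1}$ be unit vectors, where $2\le m\le K-1$, with $\langle\omega_i,\omega_j\rangle\le1-2\rho$ for $i\ne j$. Every round offers
$$x_0=0,\qquad x_j=(1,\omega_j)/\sqrt2\quad(j\in[m]),$$
padded with copies of $x_0$. For $B\le1/8$ and $i\in[m]$, define
$$h_i(x)=\tfrac12+\sqrt2B\,\big\langle(\rho-1,\omega_i),x\big\rangle.$$
These functions are admissible with $S=1$, and
$$h_i(x_0)=\tfrac12,\qquad h_i(x_i)=\tfrac12+\rho B,\qquad h_i(x_j)\in\big[\tfrac12-2B,\ \tfrac12-\rho B\big]\quad(j\notin\{0,i\}).$$
Let $N_i$ count the pulls of $x_i$, and let $N=\sum_{i\ge1}N_i$.

**Lemma B.1.** *If $m^{3/2}\le\rho T$, there is a prior on instances under which every learner has expected regret at least $m^{1/4}\sqrt{\rho T}/160$.*

**Proof.** Set $B=m^{1/4}/(8\sqrt{\rho T})$ and $q=B\sqrt m\le1/8$. All rewards are Bernoulli.

- Instance $0$ is uncorrupted, with $h_0(x_0)=(1+q)/2$ and $h_0(x_j)=(1-q)/2$ for $j\ge1$. This is an affine function of the first coordinate.
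- Instance $i\ge1$ has reward function $h_i$. With probability $q$, the reward of arm $x$ is replaced by $\mathbf 1\{h_i(x)\ge1/2\}$. Thus (1) holds with $\kappa=1-q$.

Give instance $0$ probability $1/2$ and share the rest equally.

The observed means in instances $0$ and $i$ agree at $x_0$. They differ by at most $2q$ at $x_i$ and by at most $2B$ elsewhere. All lie in $[1/8,7/8]$. By the chain rule,
$$\frac1m\sum_{i=1}^m\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le40\Big(B^2+\frac{q^2}m\Big)\mathbb E_0N=80B^2\,\mathbb E_0N.$$

If $\mathbb E_0N>1/(640B^2)$, the regret in instance $0$ is $q\,\mathbb E_0N\ge m^{1/4}\sqrt{\rho T}/80$.

Otherwise, Pinsker's and Jensen's inequalities bound the average total variation distance by $1/4$. Hence $\frac1m\sum_i\mathbb E_iN_i\le T/m+T/4\le3T/4$. The average regret in instances $1,\dots,m$ is then at least $\rho BT/4=m^{1/4}\sqrt{\rho T}/32$. $\square$

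## B.2 Proofs of the lower bound in Theorem 5.4 and of Theorem 5.6

**Theorem 5.4.** For every $d\ge2$, take $m=2$, $\omega_2=-\omega_1$ and $\rho=1$. This gives $\Omega(\sqrt T)$.

For $d\ge7$, a packing of the $k$-dimensional sphere provides $m$ vectors with $\rho=c_dm^{-2/k}$. The hypothesis of Lemma B.1 holds for
$$m=\min\big\{K-1,\ \lfloor(c_dT)^{2k/(3k+4)}\rfloor\big\}.$$
The resulting bound $\Omega(m^{1/4-1/k}\sqrt T)$ matches Subsection A.5. $\square$

**Theorem 5.6.** For some $d_0=\mathcal O(\log K)$, there are $m=K-1$ unit vectors in $\mathbb R^{d_0-1}$ with pairwise inner products at most $1/2$. Normalized random sign vectors suffice, by Hoeffding's inequality. So we may take $\rho=1/4$.

Form $J=\lfloor d/(d_0+1)\rfloor$ segments of $\lfloor T/J\rfloor$ rounds. Draw an independent instance of Lemma B.1 for each segment. Embed its arms as $(1,x)/\sqrt2$ in its own $d_0+1$ coordinates, and use the common offset $b_0=1/2$.

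Each segment needs a parameter of squared norm at most $5q^2$. Since $d_0+1\ge3$, the assumption $T\ge d^2K^{3/2}$ gives $\lfloor T/J\rfloor\ge8JK^{3/2}$. This implies the hypothesis of Lemma B.1 and also $5Jq^2\le1/4$, so the combined reward function is admissible.

Earlier segments are independent of the current instance, so they amount to internal randomness of the learner. The $J$ lower bounds therefore add up to $\Omega(K^{1/4}\sqrt{JT})$. $\square$

## B.3 Proof of Proposition 5.7

Use the arms and functions $h_i$ above, with
$$m=\lfloor T^{2k/(3k+4)}\rfloor-1,\qquad\rho=c_dm^{-2/k},\qquad B=\frac1{8\sqrt m},\qquad z=\tfrac12-\rho B.$$

In instance $i$, the clean rewards of $x_0$ and $x_i$ are deterministic. Every other arm has a clean reward in $\{0,z\}$ with mean $h_i(x_j)$. Apply the attack of [1] with probability $1/2$. A clean reward reaches $1/2$ exactly when its mean does, so (1) holds with $\kappa=1/2$.

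After the attack, $x_0$ pays $1/2$ or $1$ with equal probability. For $j\notin\{0,i\}$, arm $x_j$ pays $z$ with probability $h_i(x_j)/(2z)\in[\frac12-3B,\frac12]$, and pays $0$ otherwise.

Instance $0$ is uncorrupted. Its rewards are uniform on $\{1/2,1\}$ at $x_0$ and uniform on $\{0,z\}$ elsewhere. Its means come from an admissible affine function. To keep that function in $[0,1]$, restrict the arm space to the offered arms. Every $x_j$ with $j\ge1$ has gap at least $1/2$. If $\mathbb E_0N>m/16$, the regret in instance $0$ exceeds $m/32$.

Suppose instead that $\mathbb E_0N\le m/16$. Let $\mathbb Q_i$ be instance $i$ with the observed law of $x_i$ replaced by its law in instance $0$. Then
$$\mathrm{KL}(\mathbb P_0\|\mathbb Q_i)\le90B^2\,\mathbb E_0N\le\tfrac18,\qquad\mathbb Q_i(N_i=0)=\mathbb P_i(N_i=0).$$
Some $i$ has $\mathbb P_0(N_i>0)\le1/16$. For this $i$, Pinsker's inequality gives $\mathbb P_i(N_i=0)\ge1/2$, so the regret is at least $\rho BT/2$.

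Both $m/32$ and $\rho BT/2$ are of order $T^{2k/(3k+4)}$. $\square$

## B.4 Proof of Proposition 5.8

Let $\mathbf e_0,\dots,\mathbf e_T$ be orthonormal. In round $t$, offer the arm $0$ and the two twins $\frac12\mathbf e_0\pm\frac1T\mathbf e_t$. A Gram matrix of $T$ such arms is the sum of a rank-one matrix of trace at most $T$ and a positive semidefinite matrix of trace at most $1$. Hence $\Gamma_T\le\log(1+T)+1$.

Take $b_0=3/4$, and let arm $0$ always pay a Bernoulli$(3/4)$ reward. Consider two instances.

- In the first, $\theta^*=-\frac12\mathbf e_0$, the rewards are Bernoulli, and there is no corruption.
- In the second, $\theta^*=\frac14\mathbf e_0+\frac1{8\sqrt T}\sum_ts_t\mathbf e_t$, with independent uniform signs $s_t$. The better twin is optimal. The adversary raises its reward to $1$ and lowers the other twin's reward to $0$.

Averaged over the signs, pulling a twin returns a fresh fair bit in both instances. The expected number $N_0$ of pulls of arm $0$ is therefore the same in both. The regrets are at least $(T-N_0)/4$ and $N_0/8$, and the larger of these is at least $T/12$. $\square$
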